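# Ground Completion Has Ackermannian Worst-Case Length

Claude

*Autonomous unpublished manuscript*

> *Though the mills of God grind slowly,*
> *yet they grind exceeding small.*
>
> —Henry Wadsworth Longfellow
> (Retribution)

**Abstract**

We determine how long ground completion can take to reach the canonical basis when its inferences are chosen freely. For $k\ge 3$ equations, the worst case over all total reduction orderings is bounded by a function in the Grzegorczyk class $\mathcal E^{k+1}$, and by none in $\mathcal E^{k}$. Even Huet's procedure, which keeps its rules fully reduced, has no primitive recursive bound on ground input if equations may be selected in any order.

## 1 Introduction

Ground completion is the model case of canonical inference [Dershowitz, 2003]. Every step simplifies the presentation, and every fair derivation arrives at the canonical basis. The argument rests on well-foundedness, and so does not say how long the process takes. Good strategies need only polynomially many steps when terms are shared [Plaisted and Sattler-Klein, 1996]. For arbitrary strategies, the lower bounds known to us are exponential.

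We prove three results about ground equations under total reduction orderings:

1. For each $k$, the lengths of derivations from $k$ equations are bounded by one function of the input size, belonging to $\mathcal E^{k+1}$. It depends on neither the vocabulary nor the ordering (Theorem 1).
2. For $k\ge3$, no function in $\mathcal E^k$ will do, even for the lexicographic path ordering over one constant and one ternary symbol (Theorem 2). Three equations already admit derivations of non-elementary length, and each further equation adds exactly one level.
3. Huet's procedure [1981], whose only freedom is the choice of the next equation, has no primitive recursive bound on ground input when that choice is unrestricted (Theorem 3).

The constructions exploit the fact that a simplification can be made in one equation and postponed in another. If each rule must be applied everywhere at once, the bound drops to $(n+1)^n$ such steps for input of size $n$ (Proposition 2).

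## 2 Derivations

A *presentation* is a finite set of unordered equations between ground terms over a finite vocabulary. Its *size* is the number of symbol occurrences in it. Let $\gg$ be a *total reduction ordering*: a well-founded total ordering of ground terms such that $u\gg v$ implies $t[u]\gg t[v]$. In such an ordering, terms exceed their proper subterms.

Ground completion consists of the following rules, where $\uplus$ is disjoint union:

**Deduce:** $\quad E\uplus\{w=t[u]\}\ \rightsquigarrow\ E\cup\{w=t[v]\}\quad$ if $u=v\in E$ and $u\gg v$

**Delete:** $\quad E\uplus\{t=t\}\ \rightsquigarrow\ E$

A *derivation* is a sequence of such steps. Any derivation can be continued until no rule applies, so fairness excludes none of those built below.

**Definition 1 (Length)** *$L_k(n)$ is the supremum of the lengths of derivations from presentations of size at most $n$ with at most $k$ equations, over all vocabularies and all total reduction orderings.*

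To measure growth, define for $x\ge2$:

$$B_2(x):=x^2\qquad\qquad B_{r+1}(x):=B_r^{\,x}(x)$$

Exponents on functions denote iteration. Each $B_r$ is increasing, and $2x\le B_r(x)\le B_{r+1}(x)$. Since $B_r^M(x)\le B_{r+1}(x)$ when $x\ge M$, we have

$$B_r^{\,cM}(M)\ \le\ B_{r+1}^{\,c}(M)\tag{1}$$

**Definition 2 (Rank)** *The* rank *of a function $g$ is the least $r\ge2$, if any, such that $g(n)\le B_r^{\,c}(n)$ for some constant $c$ and all $n\ge2$.*

It is standard that a function has rank at most $r$ iff it is bounded by a member of $\mathcal E^r$, and that the union of these classes is the class of primitive recursive functions [Rose, 1984]. Thus rank 2 means polynomial growth, and rank at most 3 means elementary growth.

Our lower bounds use *lexicographic path orderings*. Given a total precedence on symbols, $u=f(u_1,\dots,u_m)\gg v=g(v_1,\dots,v_n)$ holds in two cases. Either some $u_i$ equals or exceeds $v$; or $u$ exceeds every $v_i$ and, in addition, $f$ is above $g$, or $f=g$ and the arguments of $u$ are lexicographically greater from left to right. These are total reduction orderings.

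## 3 Anchors

For the upper bound we need a more liberal process, one that lends itself to induction.

**Definition 3 (System)** *A* system *consists of finitely many* registers *holding ground terms, some disjoint* pairs *of registers, and a fixed finite set $D$ of terms. Its* width *is the number of registers plus $|D|$. A* step *replaces one occurrence of a term $u$, in one register, by a term $v\ll u$. It must be of one of two kinds:*

- external: *$v\in D$;*
- internal: *$u$ and $v$ are the current contents of a pair to which the rewritten register does not belong.*

A *run* is a finite sequence of steps. Say that $G$ *bounds* a run if the following holds for every $N\ge2$ that is at least the size of each initial content and each member of $D$: the run has at most $G(N)-N$ steps, and all its terms have size at most $G(N)$. If consecutive parts of a run are bounded by $G$ and $G'$, then the whole is bounded by $G'\circ G$. A single step is bounded by $B_2$.

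**Lemma 1** *Suppose $|D|\le m$, and that $t$ and the members of $D$ have size at most $N$. Starting from $t$, perform external steps and passages to proper subterms, in any order. Then there are fewer than $N(N+1)^m$ moves, and no term has size greater than $N(N+1)^m$.*

**Proof.** List $D$ as $d_0\ll d_1\ll\cdots$. Give the nodes of $t$ grade $m$, and give the nodes of each inserted copy of $d_i$ grade $i$. The subterm at a surviving node can only decrease, so the subterm at a node of grade $i<m$ is at most $d_i$. Hence a replacement at any node inserts at most $N$ nodes, all of lower grade than that node. Let a node of grade $i$ weigh $(N+1)^i$. Every move decreases the total weight, which starts at no more than $N(N+1)^m$. ∎

The main observation is that rewriting cannot remove all the old material from the pairs. When one equation rewrites another, it keeps a subterm of the old side as its own larger side.

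**Proposition 1** *Every run of a system with width at most $m$ and at most $j$ pairs is bounded by $B_{j+2}^{\,c_j}$, where $c_j=(8m+5)^{j+1}$.*

**Proof.** We use induction on $j$. With no pairs, Lemma 1 applies to each register, and

$$N+mN(N+1)^m\ \le\ N^{3m+1}\ \le\ B_2^{\,m+1}(N)$$

Now let there be $j\ge1$ pairs, and put $g=B_{j+1}$ and $c=c_{j-1}$.

Place a marker on some paired register. Whenever the marked register undergoes an internal step from $u$ to $v$, move the marker to the register holding $u$ in the pair that was used. Call the content $X$ of the marked register the *anchor*. It changes only by external steps and by passing to proper subterms. By Lemma 1, it changes fewer than $M=B_2^{\,m+1}(N)$ times.

Call a register *low* if its content is below $X$, and *high* if it is above. While $X$ is constant, the comparison of a given register with $X$ changes at most twice. Cut the run at every step that changes $X$ or one of these comparisons. This leaves at most $(2m+1)M$ *segments*, separated by single steps. We claim that $g^{2c+1}$ bounds each segment.

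Fix a segment, and let $N'\ge2$ bound the sizes at its start, including those in $D$. Registers equal to $X$ do not change during it. Call a pair low or high if both its registers are, and let there be $j_1$ low pairs and $j_2$ high ones. The marked pair is neither, so

$$j_1+j_2\le j-1$$

An internal step in a low register can only use a low pair. So the steps in low registers form a run of a system with $j_1$ pairs, and this run is bounded by $g^c$. If a step in a high register uses a pair that is not high, it inserts the content of a register that is not high. There are two cases.

*Case $j_1\ge1$.* Then $j_2\le j-2$. Between successive low steps, the high registers and high pairs form a system of width at most $m$, once the contents of the other registers are added to $D$. Its runs are bounded by $B_j^{\,c}$. There are fewer than $M'=g^c(N')$ low steps. By (1), the segment therefore has the bound

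$$B_j^{\,(c+1)M'}(N')\ \le\ g^{c+1}(M')\ =\ g^{2c+1}(N')$$

*Case $j_1=0$.* Low registers now undergo only external steps. Form a system from the high registers and high pairs, adding to $D$ the contents that the other registers have *at the start of the segment*. Consider a high step from $u$ to $v$ that uses a pair which is not high. That pair is not low either, so $u$ is at least $X$. Let $v_0$ be the initial content of the register now holding $v$. Either $v_0=X=v$ or $v_0\ll X$, and in both cases $v_0\ll u$. So the step can be simulated in the new system: replace $u$ by $v_0$, and then repeat the external steps that led from $v_0$ to $v$. Thus all the high steps are simulated by one run with $j_2$ pairs, and the segment has the bound $2g^c(N')\le g^{c+1}(N')$.

This proves the claim. By (1), the whole run has the bound

$$g^{(2c+2)(2m+1)M}(N)\ \le\ B_{j+2}^{\,(2c+2)(2m+1)}(M)\ \le\ B_{j+2}^{\,(2c+2)(2m+1)+m+1}(N)$$

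The last exponent is at most $(8m+5)c=c_j$. ∎

**Theorem 1** *For $k\ge1$ and $n\ge2$, we have $L_k(n)\le B_{k+1}^{\,c}(n)$, where $c=(16k+13)^k$.*

**Proof.** Keep each equation in a pair of registers, and abandon the pair when the equation is deleted or merges with another. **Deduce** steps are then internal steps.

Let $\mu$ be the least initial content. Every rewritten term contains the content of another register, so no content ever falls below $\mu$. A register holding $\mu$ thus never changes, and every step using its pair inserts $\mu$. Dissolve that pair and take $D=\{\mu\}$. The result is a run with width at most $2k+1$ and at most $k-1$ pairs. By Proposition 1, there are at most $B_{k+1}^{\,c}(n)-n$ **Deduce** steps. There are at most $n$ **Delete** steps. ∎

## 4 Clocks

A small example shows how derivations become long. Take unary symbols with precedence $c>g>s>0$. The equation $c(s^n0)=g(c(s^n0))$ is oriented from right to left. One application of $s0=0$ turns it into $c(s^n0)=g(c(s^{n-1}0))$, which is oriented from left to right. So, at the price of one $s$, it can be used to insert $g$ in other equations. We will arrange for the inserted material to pay for further steps of this kind.

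In this section the vocabulary is a constant $0$ and a ternary symbol $f$, and $\gg$ is the lexicographic path ordering with $f$ above $0$. Define numerals and labelled nodes by:

$$\bar 0:=0\qquad \overline{i+1}:=f(0,0,\bar\imath)\qquad \langle u,v\rangle_i:=f(\bar\imath,u,v)$$

We call $i$ the *label* of $\langle u,v\rangle_i$. Every presentation will contain the equation

$$Z:\quad f(0,0,0)=0$$

Using $Z$ repeatedly, we can *prune* the other equations, that is, replace any subterms by $0$. Each step removes one $f$. In particular, pruning can lower a label.

A *pattern* is a term built from $0$ and a variable $x$ by the operations $\langle\cdot,\cdot\rangle_i$. We write $p[U]$ for the pattern $p$ with $U$ in place of $x$. A *clock* with label $j$ is a ground term $U=\langle V,W\rangle_j$, together with a designated subterm occurrence in $W$, its *fuel*. Each $f$ in the fuel is one *unit*.

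**Lemma 2** *Let $U$ be a clock with label $j$, and let $U'$ result from pruning one unit of its fuel. If the pattern $p$ contains $x$, and all labels of the pattern $q$ are below $j$, then $p[U]\gg q[U']$.*

**Proof.** It suffices to show $U\gg q[U']$, by induction on $q$. We have $U\gg0$ and $U\gg U'$. If $U\gg u,v$ and $i<j$, then $U\gg\bar\jmath\gg\bar\imath$, so $U\gg\langle u,v\rangle_i$ by comparison of first arguments. ∎

Given an equation $p[U]=q[U]$, with $p$ and $q$ as in the lemma, we may therefore do the following. First prune $q[U]$ to $q[U']$. Next use the equation to rewrite any chosen disjoint occurrences of $p[U]$ in other equations. Finally prune the remaining copies of $U$ that stand for $x$ to $U'$. We call this a *free step*. In pattern notation, it replaces occurrences of $p$ by $q$ and costs one unit of fuel.

Let

$$\lambda(u):=\langle u,0\rangle_0\qquad \delta(u):=\langle u,u\rangle_0\qquad T_h:=\delta^h(0)$$

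The term $T_h$ contains $2^h-1$ occurrences of $f$.

**Definition 4 (Family)** *A* family *of level $j\ge1$, with parameters $(i,h)$, consists of the equations*

$$\begin{aligned}
e_0:&& \lambda^i(x)&=\delta(\lambda^i(x))\\
e_1:&& x&=\langle x,\lambda^i(\langle x,T_h\rangle_1)\rangle_1\\
e_l:&& x&=\langle x,z_l\rangle_l\qquad(2\le l\le j)
\end{aligned}$$

*where $x$ stands for a clock with label $j+1$, and each $z_l$ is a pattern that contains $x$ and has labels at most 1. Its* strength *is $d=h-i$. We require $d\ge i+8$.*

We first describe the steps, and then check in Lemma 5 that no equations merge along the way.

**Lemma 3** *With two units of fuel, a family of level 1 and strength $d$ can be transformed into one of strength at least $2^{d-2}$.*

**Proof.** Let $a$ be the right side of $e_1$, and put

$$w:=\lambda^i(\langle0,T_{d-1}\rangle_0)\qquad b:=\lambda^i(\langle x,w\rangle_1)$$

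There are two useful ways to prune $a$. Pruning $T_h$ to $w$ gives $\langle x,b\rangle_1$. Pruning $\langle x,T_h\rangle_1$ to $\langle0,T_{d-1}\rangle_0$ gives $\langle x,w\rangle_1$, so that $\lambda^i(a)$ prunes to $b$. Proceed as follows:

1. By a free step with $e_1$, turn $e_0$ into $\lambda^i(a)=\delta(\lambda^i(a))$.
2. Prune $e_0$ to $b=\delta(\lambda^i(a))$, and $e_1$ to $x=\langle x,b\rangle_1$.
3. By a free step with $e_0$, turn $e_1$ into $x=\langle x,\delta(\lambda^i(a))\rangle_1$.
4. Prune $e_0$ to $b=\delta(b)$, and $e_1$ to $x=\langle x,\lambda^{i+1}(\langle x,b\rangle_1)\rangle_1$.
5. Let $U$ be the current value of $x$. Regard $\langle U,w\rangle_1$, inside $b$, as a new clock with label 1 and fuel $T_{d-1}$. Over this clock, both sides of $e_0$ are patterns with all labels 0. Make $h'=2^{d-1}-1$ free steps with $e_0$, paid for by the new clock. The first replaces the displayed $b$ of $e_1$ by $\delta(b)$, and each later one does the same to all the copies produced by the preceding step. The displayed $b$ ends up as $\delta^{h'}(b')$, where $b'$ is $b$ with its fuel spent.
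6. Prune these copies of $b'$ to $0$. In $e_0$, prune each $b'$ to $\lambda^{i+1}(x)$.

The result has parameters $(i+1,h')$. Its strength is $2^{d-1}-i-2\ge2^{d-2}\ge(i+1)+8$. ∎

**Lemma 4** *With at most six units of fuel, a family of level $j$ and strength $d$ can be transformed into one of strength at least $B_{j+2}(d)$. Only the family is changed, and only the family and $Z$ are used.*

**Proof.** For $j=1$, apply Lemma 3 three times. As $d\ge8$, the successive strengths are at least $2d+3$, then $4^d+2$, then $2^{4^d}\ge d^{2^d}=B_3(d)$.

Let $j>1$. By a free step with $e_1$, replace one $x$ in $z_j$ by the right side of $e_1$. Now $z_j$ contains a copy of $T_h$, and it still contains $x$. By a free step with $e_j$, replace every $x$ in $e_0,\dots,e_{j-1}$ by $\langle x,z_j\rangle_j$.

These equations now form a family of level $j-1$. Its clock is $\langle U,z_j[U]\rangle_j$, where $U$ is the current value of $x$, and we take the copy of $T_h$ as fuel. That gives at least $2^d-1\ge6d$ units. Applying the induction hypothesis $d$ times raises the strength to at least $B_{j+1}^{\,d}(d)=B_{j+2}(d)$.

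Prune the copy of $T_h$ in $e_j$ to match the remaining fuel. A third free step, using $e_j$ from right to left, turns the inner clocks back into $x$. ∎

**Lemma 5** *These transformations can be carried out so that all equations remain distinct and nontrivial throughout.*

**Proof.** The *spine* of a term is the path from its root that always takes the second argument of $f$. We maintain that the right side of $e_l$ has root label $l$ and a longer spine than the left side.

Every pruning above takes place within the first or third argument of a node on the spine, and none changes the root label of a right side. The only other steps that affect a spine replace $x$ by some $\langle x,z\rangle_l$, or do the reverse. They are applied to both sides of an equation, change each spine length by one, and act below the root of the right side. Treat the right side first when lengthening, and the left side first when shortening.

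The invariant makes the $e_l$ nontrivial and tells them apart. None equals $Z$, since none has $0$ as a side. ∎

**Theorem 2** *For every $k\ge3$, the function $L_k$ has rank exactly $k+1$. The lower bound holds for the lexicographic path ordering over $\{0,f\}$.*

**Proof.** Take $Z$ and a family of level $k-2$, with parameters $(0,8)$, with every $z_l=x$, and with clock $\langle0,\overline{6n}\rangle_{k-1}$, whose fuel is the numeral $\overline{6n}$. These are $k$ equations, of total size at most $Cn$ for a constant $C$ depending on $k$. After $n$ applications of Lemma 4, the strength is at least $B_k^{\,n}(8)$. Pruning $T_h$ in $e_1$ then takes at least that many steps. Hence, for every fixed $c$ and all large $n$,

$$L_k(Cn)\ \ge\ B_k^{\,c}\bigl(B_k^{\,n-c}(8)\bigr)\ >\ B_k^{\,c}(Cn)$$

So the rank exceeds $k$. By Theorem 1, it is at most $k+1$. ∎

**Corollary 1** *With no restriction on the number of equations, the worst-case length of ground completion on input of size $n$ has no primitive recursive bound. It is at most $B_{n+2}\bigl((16n+13)^n\bigr)$.*

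## 5 Strategies

The derivations of the previous section leave many redexes untouched, and one might expect the usual discipline of normalization to prevent such behavior. We show that it does not.

On ground input, *Huet's procedure* [1981] maintains a set $P$ of pending equations and a reduced, hence convergent, set $R$ of rules. Initially $R$ is empty. An *iteration* does the following:

- Select an equation, remove it from $P$, and normalize it with $R$. Discard it if it becomes trivial.
- Otherwise, orient it and add it to $R$.
- *Retire* each older rule whose left side is reducible by the new one: rewrite that side once, and move the result to $P$.
- Normalize the right sides of the remaining rules.

Reduced ground systems have no critical pairs, so there is nothing else to do. What follows also holds if retired equations are normalized completely with the rules that remain.

**Theorem 3** *For every primitive recursive function $g$, there are a number $k$, a finite vocabulary and a lexicographic path ordering with the following property. For infinitely many ground presentations $E$ with $k$ equations, some order of selection makes Huet's procedure perform more than $g(n)$ iterations, where $n$ is the size of $E$.*

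The proof replaces fuel with a slow run of Euclid's algorithm. We use a constant $0$, a unary symbol $s$, further unary symbols written $\beta$ and $\gamma$, and symbols $c_1,c_2,\dots$. The precedence has $\cdots>c_2>c_1>s$, then the $\beta$'s and $\gamma$'s, and then $0$.

**Timers.** Let $\varphi_0=2$, $\varphi_1=3$ and $\varphi_{t+2}=\varphi_{t+1}+\varphi_t$. A *timer* has its own symbols $\beta,\gamma$. At *reading* $t$ it consists of three equations:

$$s\beta0=\gamma0\qquad s^{\varphi_{2t+1}-1}\gamma0=\beta0\qquad s^{\varphi_{2t}-1}\gamma0=\beta0\tag{2}$$

Its *dial* is the term $s^{\varphi_{2t}-2}\gamma0$. We *start* the timer by selecting the first two equations, which become rules from left to right. The third stays pending, and we also allow it the form $s^{\varphi_{2t}}\beta0=\beta0$.

For $t\ge1$, a *tick* selects the timer's pending equation twice in succession. The first selection installs $s^{\varphi_{2t}-1}\gamma0\to\beta0$, which does not apply to the dial. It retires the second rule as $s^{\varphi_{2t-1}}\beta0=\beta0$. The next selection installs $s^{\varphi_{2t-1}-1}\gamma0\to\beta0$, and retires its predecessor as $s^{\varphi_{2t-2}}\beta0=\beta0$.

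The timer now has reading $t-1$. Its rules rewrite the old dial to the new one, which is irreducible:

$$s^{\varphi_{2t}-2}\gamma0\ \to\ s^{\varphi_{2t-2}-1}\beta0\ \to\ s^{\varphi_{2t-2}-2}\gamma0\tag{3}$$

In particular, the tick retires every rule whose left side contains the old dial.

**Machines.** Let $Q$ be a list of distinct nontrivial equations, the *cargo*, whose constants are three placeholders $p,q,r$. Take $m=|Q|+3$ new timers, with dials $K_1,\dots,K_m$, and with $\gamma_1>\gamma_2>\gamma_3$ for the first three. Take a new symbol $c$, above all symbols of $Q$. The *names* of $r$, $q$ and $p$ are the terms

$$c(K_i,K_1,\dots,K_m)\qquad\text{for } i=1,2,3\text{, respectively.}$$

The *machine* for $Q$ at reading $t$ consists of the $m$ timers at that reading, together with $Q$ with names in place of its constants.

To operate a machine, start its timers and perform *rounds*. A round goes through $i=1,\dots,m$ and ticks timer $i$. If $i\le3$, the tick is followed by a *session*, in which we may select cargo equations as we please. If $i>3$, it is followed by the selection of cargo equation number $i-3$ alone.

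**Lemma 6** *Provided that the cargo equations stay distinct and nontrivial, the cargo changes only during sessions. A session acts on it as a run of Huet's procedure that starts with no rules, and whose rules are turned back into equations at the end. The ordering in a session has these properties:*

*(a) One constant is* least*, namely $r$, $q$ or $p$ for $i=1,2,3$. A term containing another constant exceeds every term whose only constant is the least one.*

*(b) Terms with one and the same constant compare as they do with $0$ in its place.*

**Proof.** We maintain that each cargo equation is stored with names for its constants, except that copies of dials may be *stale*. A stale copy is a term that the timer's current rules rewrite to the current dial. Selecting an equation removes its staleness. By (3), a tick of timer $i$ preserves the invariant if no copy of its dial is stale beforehand. This is so because such copies become stale only at ticks of timer $i$, and every cargo equation is selected between any two of those ticks.

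The left side of a rule made from cargo contains $c$, so the rule does not disturb the timers. It also contains every dial, so the next tick retires the rule, rewriting only inside dials. The timer rules do not apply to cargo with current names. Since $c$ is new, substituting the names preserves and reflects equality and occurrences of subterms. This proves the statements about sessions.

Dials are compared first by their exponents and then by their $\gamma$ symbols. So $K_i$ is the least of $K_1,K_2,K_3$ just after the tick of timer $i\le3$, and the corresponding name is least. Since $c$ is above all cargo symbols, (a) follows. For (b), note that the name is a subterm of all the terms concerned, so the recursive comparison treats it just as it treats $0$. ∎

Suppose the cargo contains an equation $u=v$, where $v$ has a single constant. To *apply* $u\to v$ to another cargo equation $e$, wait for a session in which that constant is least. Then select $u=v$, followed by $e$. In every use below, $u\gg v$ by (a) or (b), so $e$ is replaced by its normal form under $u\to v$. Nothing else changes, provided that:

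$$\text{the larger side of the result occurs in neither } u \text{ nor } v.\tag{4}$$

**Nesting.** The two *counters* of value $n$ are the equations

$$r=s^{\varphi_{2n}}q\qquad\qquad r=s^{\varphi_{2n+1}}q$$

We define cargoes $Q_j(n)$ inductively. Write $M_j(n,t)$ for the machine for $Q_j(n)$ at reading $t$, with $c_j$ as its new symbol.

The cargo $Q_1(n)$ consists of the counters of value $n$, together with $r=p$ and $p=q$. The cargo $Q_{j+1}(n)$ consists of:

- the *inner* machine $M_j(n,0)$, with $p$ in place of $0$;
- the counters of value $n$;
- the equations $r=\gamma p$, $\ s^2q=\gamma p$ and $s^3q=\gamma p$, for the symbol $\gamma$ of each timer of $M_j$;
- the equations $sq=q$, $\ q=N_r$ and $q=N_q$.

Here $N_r$ and $N_q$ are the inner machine's names for $r$ and $q$ at reading 0, with $p$ in place of $0$. The inner machine's own counters thus appear in the form $N_r=s^zN_q$, and $N_r\gg s^zN_q$. Neither the vocabulary of $M_j(n,t)$ nor its number of equations depends on $n$ or $t$.

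**Lemma 7** *There are positive constants $C_j$ for which the functions*

$$G_1(n):=n+1\qquad\qquad G_{j+1}(n):=G_j^{\lfloor n/C_j\rfloor}(n)$$

*satisfy the following. For $n\ge8$, Huet's procedure can take $M_j(n,n)$, in at least $n$ iterations, to a state whose rules and equations make up $M_j(G_j(n),0)$, apart from stale dials and the form of the third equations in (2). All equations stay distinct and nontrivial.*

**Proof.** We operate the machine for $n$ rounds, leaving sessions empty when they are not needed.

Let $j=1$. To add a counter $r=s^yq$ to the other counter $r=s^xq$, make four applications:

1. Apply $r\to p$ to the first, giving $p=s^yq$.
2. Apply $q\to p$ to the second, giving $r=s^xp$.
3. Apply $p\to s^yq$ to the second, giving $r=s^{x+y}q$.
4. Apply $p\to r$ to the first, restoring it.

Two such additions raise the value from $n$ to $n+1$, and eight rounds suffice.

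For the induction step, the following *cycle* turns the cargo $Q_{j+1}(n')$ into $Q_{j+1}(G_j(n'))$, for any $n'\ge8$.

*Wind.* For each inner timer, treat each counter $r=s^zq$ in turn. Let $z_0=3$ if $z=\varphi_{2n'+1}$, and take as target the timer's second equation. Let $z_0=2$ if $z=\varphi_{2n'}$, and take as targets its third equation and all the inner cargo equations. Apply $r\to\gamma p$ to the counter. To each target, apply $\gamma p\to s^zq$ and then $s^{z_0}q\to\gamma p$. This inserts $s^{z-z_0}$ above every $\gamma p$ in the target. Restore the counter by applying $\gamma p\to r$. When all timers have been treated, the inner machine is $M_j(n',n')$.

*Run.* In a single session, run the inner machine as the induction hypothesis allows. This is possible by Lemma 6(b).

*Tidy.* Spend one session on each inner cargo equation. In it, select the first two equations of every inner timer, and then that cargo equation, whose inner dials thereby become current. Also apply $s\beta p\to\gamma p$ to the third equation of each inner timer. The inner machine is now exactly $M_j(G_j(n'),0)$.

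*Read.* To each counter, apply in succession $sq\to q$, then $q\to N_r$, then the corresponding inner counter $N_r\to s^zN_q$, and then $N_q\to q$. The counters now have value $G_j(n')$.

We check (4) for all the applications, including those for $j=1$. When the target is a counter, the larger side of the result is the unchanged one, and its constant does not occur in the rule. When the target is a timer equation, the larger side is $\beta p$ after applying $\gamma p\to s^zq$. After the other applications it is $s^y\gamma p$ with $y\ge1$. In neither case does it occur in the rule. When the target is an inner cargo equation, both sides contain $c_j$ and the rules used do not.

No result is trivial, and no equations coincide. An inner cargo equation always determines the member of the inner cargo that it represents. The timer equations are told apart by their $\beta$ symbols and their exponents. The counters never have equal exponents. The intermediate forms of a counter are $p=s^yq$ and $r=s^xp$ with $x,y>0$ when $j=1$. Otherwise they are $\gamma p=s^zq$ with $z>3$, $\ r=q$, $\ r=N_r$ and $r=s^zN_q$. None of these occurs elsewhere in the cargo. During *Run*, the induction hypothesis applies.

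The number of sessions in a cycle does not depend on $n'$. Call it $C_j$. Then $n$ rounds suffice for $\lfloor n/C_j\rfloor$ cycles. ∎

**Proof of Theorem 3.** Let $F_1(n)=n+1$ and $F_{j+1}(n)=F_j^{\,n}(n)$. Every primitive recursive function is eventually exceeded by some $F_j$ [Rose, 1984].

Each $G_j$ is nondecreasing, with $G_j(n)\ge n$. We claim that some iterate $G_j^{\,d_j}$ is eventually at least $F_j$. Take $d_1=1$ and $d_{j+1}=2C_jd_j$. Then, for large $n$,

$$G_{j+1}^{\,d_{j+1}}(n)\ \ge\ G_j^{\,d_{j+1}\lfloor n/C_j\rfloor}(n)\ \ge\ G_j^{\,d_jn}(n)\ \ge\ F_{j+1}(n)$$

For large $n$, the run from $M_{j+1}(n,n)$ has more than $d_j$ cycles. So it contains a run of the inner machine from a value of at least $F_j(n)$, which takes at least that many iterations. The size of $M_{j+1}(n,n)$ is $2^{O(n)}$, and so is eventually below $2^{n^2}$. We may assume $g$ to be nondecreasing. It remains to choose $j$ so that $F_j(n)$ eventually exceeds $g(2^{n^2})$. ∎

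**Eagerness.** Huet's procedure leaves pending equations alone until they are selected. The situation is different if no occurrence may be left behind. An *eager step* takes an equation $u=v$, with $u\gg v$, and simultaneously replaces all occurrences of $u$ in all the other equations. There must be at least one occurrence.

**Proposition 2** *Under any total reduction ordering, a sequence of eager and* **Delete** *steps from a ground presentation of size $n$ has fewer than $(n+1)^n$ steps.*

**Proof.** Let $S$ be the set of subterms before an eager step, and let $\theta$ replace all occurrences of $u$ by $v$. The map $\theta$ fixes the subterms of $v$ and the proper subterms of $u$. So every subterm after the step lies in $\{u\}\cup\theta(S\setminus\{u\})$. On $S\setminus\{u\}$, the map $\theta$ preserves root symbols. By induction, the current subterms can always be assigned distinct initial subterms with the same root symbols.

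A presentation is therefore determined by pointers to initial subterms: one for each side, and one for each argument place of an initial subterm. There are at most $n$ such pointers, each with at most $n+1$ values, counting "unused". No presentation recurs, since the multiset of sides decreases at every step. ∎

## 6 Discussion

In the theory of canonical inference [Dershowitz, 2003; Bonacina and Dershowitz, 2007], a proof ordering determines the limit of a derivation, and fairness leaves the order of inferences almost free. We have measured the cost of that freedom in the ground equational case. The upper bound is independent of the order type of $\gg$. Its rank is governed by the number of equations alone.

Ground completion goes back to Lankford [1975]. A formalized treatment of arbitrary runs is given by Hirokawa *et al.* [2019]. Work on its complexity has mostly sought good strategies. Gallier *et al.* [1993] and Snyder [1993] construct canonical systems in polynomial time by means of congruence closure. Bachmair *et al.* [2003] obtain quadratic derivations over an extended vocabulary. Closest to our topic is the work of Plaisted and Sattler-Klein [1996], who count rewriting steps within completion itself and obtain a polynomial bound with a suitable strategy and shared terms. The counting of distinct subterms in Proposition 2 comes from that tradition. Our lower bounds concern unfavorable choices, and do not conflict with any of these results.

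Very long derivations are familiar for fixed systems of rules with variables [Hofbauer and Lautemann, 1989; Weiermann, 1995]. Here there are no variables, and the growth comes from rules rewriting one another. Cutting a run into segments and iterating their bounds is a standard technique for length functions; see, for example, [Figueira *et al.*, 2011]. The timers use the classical worst case of Euclid's algorithm.

Theorem 3 says nothing about any particular selection heuristic. It also uses more equations per level than Theorem 2 does, and we have not determined the exact rank of Huet's procedure for each fixed $k$.

## References

[Bachmair *et al.*, 2003] L. Bachmair, A. Tiwari, and L. Vigneron. Abstract congruence closure. *J. Automated Reasoning*, 31:129–168.

[Bonacina and Dershowitz, 2007] M. P. Bonacina and N. Dershowitz. Abstract canonical inference. *ACM Trans. Computational Logic*, 8(1).

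[Dershowitz, 2003] N. Dershowitz. Ground canonicity. arXiv:cs/0304017.

[Figueira *et al.*, 2011] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In *Proc. LICS*.

[Gallier *et al.*, 1993] J. Gallier, P. Narendran, D. Plaisted, S. Raatz, and W. Snyder. An algorithm for finding canonical sets of ground rewrite rules in polynomial time. *J. ACM*, 40(1):1–16.

[Hirokawa *et al.*, 2019] N. Hirokawa, A. Middeldorp, C. Sternagel, and S. Winkler. Abstract completion, formalized. *Logical Methods in Computer Science*, 15(3).

[Hofbauer and Lautemann, 1989] D. Hofbauer and C. Lautemann. Termination proofs and the length of derivations. In *Proc. RTA*.

[Huet, 1981] G. Huet. A complete proof of correctness of the Knuth-Bendix completion algorithm. *J. Computer and System Sciences*, 23(1):11–21.

[Lankford, 1975] D. S. Lankford. Canonical inference. Memo ATP-32, University of Texas at Austin.

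[Plaisted and Sattler-Klein, 1996] D. A. Plaisted and A. Sattler-Klein. Proof lengths for equational completion. *Information and Computation*, 125:154–170.

[Rose, 1984] H. E. Rose. *Subrecursion: Functions and Hierarchies*. Oxford University Press.

[Snyder, 1993] W. Snyder. A fast algorithm for generating reduced ground rewriting systems from a set of ground equations. *J. Symbolic Computation*, 15:415–450.

[Weiermann, 1995] A. Weiermann. Termination proofs for term rewriting systems by lexicographic path orderings imply multiply recursive derivation lengths. *Theoretical Computer Science*, 139:355–362.
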